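# On Large Deviation Optimality for Adaptive Designs in Clinical Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Many response-adaptive designs attain the Cramér–Rao bound on the variance of the allocation proportions, so the central limit theorem cannot tell them apart. We ask which design is least likely to give a treatment far more patients than its target. For responses in an exponential family, we determine the best exponential rate of this probability among all horizon-free designs converging to a given target. Assigning the treatment with the smallest ratio of count to estimated target attains this rate for every continuous target, parameter and treatment at once. Up to discontinuity points, no other allocation function does so. Generalized ERADE designs that cannot starve a treatment attain the rate exactly near a smooth target, whatever their randomization parameter. In contrast, D-Tracking can starve a treatment whose target share is constantly 10%, with a probability that is not exponentially small.

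## Index of Notation

| Symbol | Meaning |
|---|---|
| DBCD | Doubly Adaptive Biased Coin Design |
| ERADE | Efficient Randomized Adaptive Design |
| $N_{n,k}$ | Number of the first $n$ patients who receive treatment $k$ |
| $[K]$, $\Delta_K$, $\Delta_K^\circ$ | The set $\{1,\dots,K\}$, the probability simplex, and its relative interior |
| $z_S$ | $\sum_{k\in S}z_k$, for a nonempty proper subset $S$ of $[K]$ |
| $d(a,b)$ | Kullback–Leibler divergence between the response laws with means $a$ and $b$ |

## 1 Introduction

### 1.1 Motivation: the risk of a badly unbalanced trial

A response-adaptive design steers the allocation proportions towards a target $\rho(\Theta)$ that depends on the unknown mean responses $\Theta$. A standing objection is that an unlucky trial may put far too many patients on an inferior treatment (Thall et al., 2015; Robertson et al., 2023). This objection concerns the tail probability

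$$\mathbb P_\Theta(N_{n,k}>xn),\qquad x>\rho_k(\Theta),\tag{1.1}$$

which the asymptotic variance does not determine. How small can (1.1) be, and which design makes it smallest?

### 1.2 Efficient designs

Hu et al. (2006) proved a Cramér–Rao bound for the asymptotic variance of the allocation proportions. The **DBCD** of Hu and Zhang (2004) does not reach it. The two-treatment **ERADE** of Hu et al. (2009) does, as do the multi-treatment designs of Alkhnefr et al. (2025) and Zhang (2026).

Yagouti (2025) and Yagouti et al. (2026) showed that one inequality suffices for efficiency. An over-represented treatment should be assigned with probability at most $\alpha$ times its estimated target, for some $\alpha<1$. The limit law depends neither on $\alpha$ nor on how the remaining probability is spent. This leaves a large class of designs with identical first-order behavior, and it is the starting point of our question.

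### 1.3 Multi-armed bandits and large deviations

That class contains the **D-Tracking** rule of Garivier and Kaufmann (2016), once its forced exploration is removed. Degenne and Koolen (2019) observed that D-Tracking can fail when the tracked weights oscillate. Nameki et al. (2026) proposed a ratio-based version, noting that it avoids oversampling once the estimates have converged.

Our lower bound uses the classical change of measure of Bahadur (1960) and Lai and Robbins (1985), which Fan and Glynn (2021) applied to regret tails. Wang et al. (2023) relate large deviations of allocations to those of empirical means. Closest to our setting, Li and Wan (2026) characterize the targets that force the probability of selecting a wrong arm to decay subexponentially. They use the weighted divergence (3.1) below, which also appears in Komiyama et al. (2022). To our knowledge, the optimal exponent of (1.1) was not known, nor was the exponent of ERADE.

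### 1.4 Contributions and outline

- Section 3 gives an exponent $R_k(x)$ that no consistent design can exceed.
- Section 4 shows that ratio designs, which may be randomized, attain it. They satisfy a finite-sample bound and can keep the minimal variance. For separable targets, the ratio rule is also optimal for groups of treatments, which is impossible for general targets.
- Section 5 shows that the ratio rule is the only universally optimal allocation function, and that D-Tracking can have exponent zero.
- Section 6 proves exact optimality of non-starving generalized ERADE designs near the target. It also gives a sharp threshold in $\alpha$ for the original ERADE.

The ratio rule itself is known. Its optimality and its uniqueness are new.

## 2 Definitions and Notations

### 2.1 Setup

There are $K\ge2$ treatments. Let $\xi_{s,k}$ be the $s$-th response observed on treatment $k$. Under $\mathbb P_\Theta$, with $\Theta=(\theta_1,\dots,\theta_K)$, these variables are independent and $\xi_{s,k}\sim\nu_{\theta_k}$.

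**Condition A.** $(\nu_\theta)_{\theta\in\mathbb H}$ is a regular one-parameter natural exponential family, indexed by its mean.

We use the following standard facts (Brown, 1986). The interval $\mathbb H$ is the interior of the convex hull of the common support. The function $d(\cdot,\theta)$ is the Cramér transform of $\nu_\theta$. It is convex, smooth on $\mathbb H$, and zero only at $\theta$. For fixed $a\in\mathbb H$, $d(a,\theta)\to\infty$ as $\theta\downarrow\inf\mathbb H$.

**Condition B.** The target $\rho:\mathbb H^K\to\Delta_K^\circ$ is continuous.

Conditions A and B hold throughout, and $v=\rho(\Theta)$.

A *design* gives treatment $k$ to patient $m+1$ with a probability $p_{m+1,k}$ determined by the past assignments and responses. It does not depend on the horizon $n$. It is *consistent* if $N_n/n\to\rho(\lambda)$ in $\mathbb P_\lambda$-probability for every $\lambda\in\mathbb H^K$.

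Given initial values $\theta_{0,k}\in\mathbb H$, set

$$\hat\theta_k(s)=\frac{\theta_{0,k}+\sum_{i\le s}\xi_{i,k}}{s+1}\in\mathbb H,$$

where the sum is interpolated linearly for real $s\ge0$. The current estimates are $\hat\theta_{m,k}=\hat\theta_k(N_{m,k})$, $\hat\Theta_m=(\hat\theta_{m,k})_k$ and $\hat\rho_m=\rho(\hat\Theta_m)$.

For $\lambda\in\mathbb H^K$, let $Q^\lambda_{m,k}=\sum_{s\le N_{m,k}}(\xi_{s,k}-\lambda_k)$. Then

$$(N_{m,k}+1)(\hat\theta_{m,k}-\lambda_k)=Q^\lambda_{m,k}+\theta_{0,k}-\lambda_k.\tag{2.1}$$

The log-likelihood ratio of $\mathbb P_\lambda$ to $\mathbb P_\Theta$ after $m$ patients is

$$L_m=\sum_{j}\Big[N_{m,j}\,d(\lambda_j,\theta_j)+\partial_1d(\lambda_j,\theta_j)\,Q^\lambda_{m,j}\Big].\tag{2.2}$$

### 2.2 Allocation rules

Every specific rule below first gives each treatment to $m_0\ge1$ patients, and then applies for $m\ge Km_0$. A *generalized ERADE* with parameter $\alpha\in[0,1)$ is a design such that

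$$N_{m,k}>m\hat\rho_{m,k}\ \Longrightarrow\ p_{m+1,k}\le\alpha\hat\rho_{m,k}.\tag{2.3}$$

Such a design is consistent when $\rho$ is twice differentiable (Yagouti et al., 2026, Theorem 4.1).

**Example 2.1.** The following rules satisfy (2.3). The first two use $p_{m+1}=\hat\rho_m$ when $N_m=m\hat\rho_m$.

- **(a) ERADE.** Each over-represented treatment has probability $\alpha\hat\rho_{m,k}$. The mass removed from $\hat\rho_m$ is added in equal parts to the under-represented treatments.
- **(b) Distance-based rule.** $p_{m+1}=\alpha\hat\rho_m+(1-\alpha)\pi_m$, where $\pi_m\in\Delta_K$ is proportional to $(m\hat\rho_m-N_m)^+$.
- **(c) Interpolated D-Tracking.** The same formula, with $\pi_m$ a point mass on a maximizer of $m\hat\rho_{m,k}-N_{m,k}$. We call the case $\alpha=0$ D-Tracking.
- **(d) Ratio rule.** Assign a minimizer of $N_{m,k}/\hat\rho_{m,k}$.

Rule (d) is that of Nameki et al. (2026) without forced exploration. It is also the limit as $\gamma\to\infty$ of the DBCD $p_{m+1,k}\propto\hat\rho_{m,k}(\hat\rho_{m,k}/N_{m,k})^\gamma$. For a constant target, it is Adams's apportionment method (Balinski and Young, 1982).

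## 3 A Lower Bound for All Designs

Fix $\Theta$ and define

$$D(\lambda)=\sum_{j}\rho_j(\lambda)\,d(\lambda_j,\theta_j).\tag{3.1}$$

For a group of treatments $S$ and $x\in\mathbb R$, let

$$R_S(x)=\inf\{tD(\lambda):\ 0<t\le1,\ \lambda\in\mathbb H^K,\ t\rho_S(\lambda)>x\},\tag{3.2}$$

with $\inf\emptyset=\infty$. We write $R_k$ for $R_{\{k\}}$. The function $R_S$ is nondecreasing, and for $x>0$,

$$R_S(x)=x\inf_{\rho_S(\lambda)>x}\frac{D(\lambda)}{\rho_S(\lambda)}\ \le\ B_S(x):=\inf_{\rho_S(\lambda)>x}D(\lambda).\tag{3.3}$$

The variable $t$ appears because assignments cannot be undone. The data need only imitate $\lambda$ during a fraction $t$ of the trial.

**Lemma 3.1.** *Consider a consistent design. If $E_m$ depends on the first $m$ patients and $\mathbb P_\lambda(E_m)\to1$, then $\mathbb P_\Theta(E_m)\ge e^{-mD(\lambda)-o(m)}$.*

*Proof.* By (2.2), consistency and the law of large numbers, $L_m/m\to D(\lambda)$ in $\mathbb P_\lambda$-probability. For every $\zeta>0$,

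$$\mathbb P_\Theta(E_m)\ge e^{-m(D(\lambda)+\zeta)}\,\mathbb P_\lambda\big(E_m\cap\{L_m\le m(D(\lambda)+\zeta)\}\big),$$

and the last probability tends to one. □

**Theorem 3.1.** *For every consistent design, every $S$ and every $x\in(0,1)$,*

$$\liminf_{n\to\infty}\frac1n\log\mathbb P_\Theta(N_{n,S}>xn)\ge-R_S(x).$$

*Proof.* Take $(t,\lambda)$ as in (3.2) and $m=\lfloor tn\rfloor$. Choose $x'$ with $x/t<x'<\rho_S(\lambda)$. Lemma 3.1 applies to $E_m=\{N_{m,S}>x'm\}$, and for large $n$ this event implies $N_{n,S}>xn$. □

**Definition 3.1.** A design is *tail-optimal for $S$ at $\Theta$* if it is consistent and

$$\frac1n\log\mathbb P_\Theta(N_{n,S}>xn)\to-R_S(x)$$

at every continuity point of $R_S:(0,1)\to[0,\infty]$. It is *tail-optimal* if this holds for every single treatment and every $\Theta$.

**Remark 3.1.** If the design may depend on $n$, the proof still works with $t=1$ and gives the bound $B_S$. Wherever $R_S=B_S$, knowing the horizon cannot improve on a tail-optimal design.

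**Example 3.1 (Neyman target).** For binary responses, let $\rho_j(\lambda)\propto\sqrt{\lambda_j(1-\lambda_j)}$. Keeping $\lambda_k=\theta_k$ and sending the other coordinates to zero gives $\rho_k(\lambda)\to1$ and $D(\lambda)\to0$. Hence $R_k=0$ on $(0,1)$, and no consistent design makes (1.1) exponentially small. This is the mechanism that Li and Wan (2026) identify for selection errors.

**Example 3.2 (Urn target).** For binary responses, let $\rho_j(\lambda)\propto1/(1-\lambda_j)$ and $q_j=1-\theta_j$. The equation $\rho(\lambda)=z$ means that $1-\lambda_j=c/z_j$ for some $0<c<\min_jz_j$. Then

$$D(\lambda)=\sum_jz_j\,d(c/z_j,q_j),$$

which is jointly convex in $(z,c)$. So $J_S(x)=\inf\{D(\lambda):\rho_S(\lambda)=x\}$ is finite and convex on $(0,1)$, and vanishes at $v_S$. Both $J_S(x)$ and $J_S(x)/x$ are therefore continuous and nondecreasing on $[v_S,1)$. Thus $R_S=B_S=J_S$ on that interval, and $R_S$ is convex on $\mathbb R$.

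## 4 Ratio Designs

### 4.1 Definition and Setup

Let $\tau_m=\min_jN_{m,j}/\hat\rho_{m,j}$. Then

$$\tau_m\hat\rho_{m,j}\le N_{m,j}\ \text{ for all }j,\qquad\tau_m\le m.\tag{4.1}$$

Thus $\tau_m$ is the size of the largest exactly on-target trial that fits inside the current one.

**Definition 4.1.** Let $b_m\ge0$ be a nondecreasing deterministic sequence with $b_m=o(m)$. A *ratio design with tolerance $(b_m)$* is any design such that

$$N_{m,k}>\tau_m\hat\rho_{m,k}+b_m\ \Longrightarrow\ p_{m+1,k}=0.\tag{4.2}$$

At least one treatment is always allowed, and $b_m=0$ gives the ratio rule. A positive tolerance leaves room to randomize freely among the allowed treatments, as in the big stick design of Soares and Wu (1983).

### 4.2 Optimality

Define

$$Z_n=\sum_j\sup_{0\le s\le n}s\,d(\hat\theta_j(s),\theta_j),$$

which does not depend on the design. With $c_0=\sum_jd(\theta_{0,j},\theta_j)$, Lemma A.1 gives, for $u\ge0$,

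$$\mathbb P_\Theta(Z_n\ge u)\le\Pi_n(u):=e^{c_0}\big(2en(1+u)\big)^Ke^{-u}.\tag{4.3}$$

We set $\Pi_n(\infty)=0$.

**Lemma 4.1.** *If $Km_0\le m\le n$ and $\tau_m\hat\rho_{m,k}>xn$, then $Z_n\ge nR_k(x)$.*

*Proof.* The pair $(\tau_m/n,\hat\Theta_m)$ is admissible in (3.2). By (4.1),

$$nR_k(x)\le\sum_j\tau_m\hat\rho_{m,j}\,d(\hat\theta_{m,j},\theta_j)\le\sum_jN_{m,j}\,d(\hat\theta_{m,j},\theta_j)\le Z_n.\qquad\square$$

**Theorem 4.1.** *Under Conditions A and B, every ratio design has the following properties.*

*(i) For all $\Theta$, $k$, $n\ge1$ and $x>0$,*

$$\mathbb P_\Theta(N_{n,k}>xn+b_n+m_0)\le\Pi_n\big(nR_k(x)\big).$$

*(ii) $N_n/n\to v$ almost surely, and the design is tail-optimal.*

*(iii) If $b_n=o(\sqrt n)$ and $\rho$ is differentiable at $\Theta$ with Jacobian $G$, then*

$$\sqrt n\,(N_n/n-v)\xrightarrow{\mathcal D}\mathcal N(0,GVG^\top),\qquad V=\operatorname{diag}\big(\operatorname{Var}(\xi_{1,j})/v_j\big).$$

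*This covariance is the bound of Hu et al. (2006).*

*Proof.* If $N_{n,k}>m_0$, let $\ell=\ell_{n,k}<n$ be the last time at which patient $\ell+1$ receives treatment $k$. Then $\ell\ge Km_0$, and (4.2) gives

$$N_{n,k}\le\tau_\ell\hat\rho_{\ell,k}+b_n+1.\tag{4.4}$$

(i) On the event considered, (4.4) gives $\tau_\ell\hat\rho_{\ell,k}>xn$. Apply Lemma 4.1 and (4.3).

(ii) Almost surely $\hat\theta_j(s)\to\theta_j$ for all $j$, so $(\hat\Theta_m)$ stays in a random compact subset of $\mathbb H^K$. Hence all the $\hat\rho_{m,j}$ are at least some random $\delta>0$. By (4.1) and (4.4),

$$n/K\le\max_kN_{n,k}\le\delta^{-1}\min_jN_{n,j}+b_n+m_0.\tag{4.5}$$

All counts therefore diverge, so $\hat\rho_m\to v$ and $\ell_{n,k}\to\infty$. Since $\tau_\ell\le n$, (4.4) gives $\limsup N_{n,k}/n\le v_k$ for every $k$. Both $N_n/n$ and $v$ sum to one, so $N_n/n\to v$.

By (i), $\limsup n^{-1}\log\mathbb P_\Theta(N_{n,k}>xn)\le-R_k(x')$ for all $0<x'<x$. Let $x'\uparrow x$ and use Theorem 3.1.

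(iii) Put $\tilde\Theta_n=(\hat\theta_j(nv_j))_j$. As $N_{\ell,k}=N_{n,k}-1$, part (ii) gives $\ell/n\to1$, and so $N_\ell/n\to v$. Kolmogorov's maximal inequality then yields $\hat\Theta_\ell-\tilde\Theta_n=o_P(n^{-1/2})$. By (4.4) and differentiability,

$$N_{n,k}\le n\rho_k(\tilde\Theta_n)+o_P(\sqrt n)\quad\text{for every }k.$$

The differences $N_{n,k}-n\rho_k(\tilde\Theta_n)$ sum to zero, so each is $o_P(\sqrt n)$. The central limit theorem for $\tilde\Theta_n$ and the delta method finish the proof. □

### 4.3 Groups of Treatments

Giving too few patients to treatment $k$ means giving too many to the group $[K]\setminus\{k\}$. Call the target *separable* if $\rho_j(\lambda)\propto f_j(\lambda_j)$ for positive continuous functions $f_j$. Both targets of Section 3 are separable.

**Theorem 4.2.** *For a separable target, the ratio rule satisfies, for all $\Theta$, $S$, $n\ge1$ and $x>0$,*

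$$\mathbb P_\Theta(N_{n,S}>xn+Km_0)\le\Pi_n\big(nR_S(x)\big).$$

*In particular, it is tail-optimal for every group.*

*Proof.* Let $h_j(s)=s/f_j(\hat\theta_j(s))$. The rule assigns a minimizer of $h_j(N_{m,j})$. Suppose that $N_{n,S}>xn+Km_0$. Let $\ell<n$ be the last time at which patient $\ell+1$ receives a treatment in $S$, and call that treatment $i$. Set

$$H=\max_{Km_0\le m\le\ell}\ \min_jh_j(N_{m,j}),$$

and let $m^*$ be the last time attaining this maximum.

**Step 1: the other treatments.** At time $m^*$ all the values $h_j(N_{m^*,j})$ are at least $H$. At times in $(m^*,\ell]$ their minimum is below $H$, and only an assigned treatment changes its value. So patients $m^*+1,\dots,\ell+1$ all receive the same treatment, which is $i$.

For $j\ne i$ we thus have $h_j(N_{\ell,j})\ge H$. Either $N_{\ell,j}=m_0$, or $j$ was chosen by the rule at count $N_{\ell,j}-1$, in which case $h_j(N_{\ell,j}-1)\le H$. Since $h_j$ is continuous and $h_j(0)=0$, in both cases some $y_j\in[N_{\ell,j}-m_0,N_{\ell,j}]$ satisfies $h_j(y_j)=H$. Put $\lambda_j=\hat\theta_j(y_j)$.

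**Step 2: treatment $i$.** Put $y_i=N_{\ell,i}$, so that $y_i\le Hf_i(\hat\theta_{\ell,i})$. If $Hf_i(\theta_i)\le y_i$, choose $\lambda_i$ between $\theta_i$ and $\hat\theta_{\ell,i}$ with $Hf_i(\lambda_i)=y_i$. Otherwise take $\lambda_i=\theta_i$.

**Step 3: conclusion.** We have $y_S>xn$ and $\|y\|_1\le n$. The vector $y'=(Hf_j(\lambda_j))_j$ agrees with $y$ outside $i$, and $y_i'\ge y_i$. Hence

$$\rho_S(\lambda)=y'_S/\|y'\|_1\ge y_S/\|y\|_1>x.$$

In both cases of Step 2, $\sum_jy_j'\,d(\lambda_j,\theta_j)\le Z_n$. By (3.3), $R_S(x)\le xZ_n/y_S'\le Z_n/n$. Apply (4.3). □

Some assumption on the target is needed here.

**Proposition 4.1.** *For $K=3$ and any $\Theta$, there is a smooth target for which no design is tail-optimal at $\Theta$ for both $\{1,2\}$ and $\{1,3\}$.*

*Proof.* Choose $\theta_2<a<a'$ with $d(a',\theta_2)<\frac43d(a,\theta_2)$. Let $r:\mathbb H\to[1,8]$ be smooth, equal to 1 up to $a$, and such that $r(a')=8$. Take

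$$\rho(\lambda)=\frac{(r(\lambda_2),1,1)}{r(\lambda_2)+2}.$$

For either group and $x>2/3$, the inequality $\rho_S(\lambda)>x$ forces $\lambda_2>a$. So $R_S(x)\ge x\,d(a,\theta_2)/9$.

If $N_{n,1}>n/2$, one of the two groups has more than $3n/4$ patients. Optimality for both would give this event an exponent of at least $d(a,\theta_2)/12$. But $\lambda=(\theta_1,a',\theta_3)$ shows that $R_1(1/2)\le d(a',\theta_2)/16$, which is smaller. This contradicts Theorem 3.1. □

## 5 Uniqueness of the Ratio Rule

### 5.1 Characterization

An *allocation function* is a Borel map $g:\Delta_K^\circ\times\Delta_K^\circ\to\Delta_K$. For each target it defines the design $p_{m+1}=g(N_m/m,\hat\rho_m)$.

**Theorem 5.1.** *Suppose that, for some $w,y\in\Delta_K^\circ$ and $j\ne k$,*

$$w_j/y_j<w_k/y_k\qquad\text{and}\qquad\liminf_{z\to w}g_k(z,y)>0.$$

*Then there is a smooth target, with coordinates bounded away from zero, for which the design is not tail-optimal.*

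*Proof.* **Step 1: constants.** Let $\kappa=w_j/w_k$, so that $y_j>\kappa y_k$. Choose $p\in(0,1)$ and $\varepsilon\in(0,1/4)$ such that $g_k(z,y)\ge p$ whenever $\|z-w\|_\infty\le3\varepsilon$.

Choose $\theta<a<u$ in $\mathbb H$ with $\kappa\,d(a,\theta)>\log(1/p)$, and let $\pi=\nu_\theta([u,\infty))>0$. For $a^-\in(\theta,a)$ close to $a$ and $\varepsilon'\in(0,\varepsilon)$ small,

$$\Gamma:=\kappa w_k\,d(a,\theta)+\varepsilon'\log\frac1\pi+\varepsilon\log\frac1p<\kappa(w_k+\varepsilon)\,d(a^-,\theta).\tag{5.1}$$

Let $\Theta=(\theta,\dots,\theta)$, and obtain $\lambda^*$ by replacing its $j$-th coordinate with $a$. Set $\eta=(u-a)\varepsilon'/4$.

**Step 2: the target.** Choose $v\in\Delta_K^\circ$ with $v_k<w_k/2$ and $v_j\ge\kappa v_k$. Let $\chi,\psi:\mathbb R\to[0,1]$ be smooth, with

- $\chi=0$ below $a^-$ and $\chi=1$ above $(a^-+a)/2$;
- $\psi=0$ below $0$ and $\psi=1$ above $\eta$.

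Evaluating $\chi$ at $\lambda_j$ and $\psi$ at $\sum_l(\lambda_l-\lambda_l^*)$, define

$$\rho(\lambda)=(1-\chi)\,v+\chi\,\big((1-\psi)\,w+\psi\,y\big).$$

Then $\rho(\Theta)=v$, $\rho(\lambda^*)=w$, and $\rho_j\ge\kappa\rho_k$ everywhere. Also $\rho_k(\lambda)>v_k$ forces $\lambda_j>a^-$. By (3.3),

$$R_k(x)\ge x\kappa\,d(a^-,\theta)\qquad\text{for }x>v_k.\tag{5.2}$$

**Step 3: a cheaper deviation.** We may assume that the design is consistent. Write $Q=Q^{\lambda^*}$, and impose three successive requirements under $\mathbb P_\Theta$.

1. At time $m$, $\|N_m/m-w\|_\infty\le\zeta_m$ and $\|Q_m\|_\infty\le\zeta_mm$. If $\zeta_m\to0$ slowly enough, Lemma 3.1 gives probability at least $e^{-m\kappa w_kd(a,\theta)-o(m)}$.
2. The next $\lfloor\varepsilon'm\rfloor$ responses are at least $u$, whichever treatments are given. The conditional probability is $\pi^{\lfloor\varepsilon'm\rfloor}$.
3. The next $\lfloor\varepsilon m\rfloor$ unused responses of treatment $k$ have centered partial sums bounded by $m^{2/3}$, and the next $\lfloor\varepsilon m\rfloor$ patients all receive $k$.

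The condition on the responses in stage 3 has conditional probability tending to one. Given this condition, at each time $i$ of stage 3 up to which the assignments have been as required,

$$Q_{i,l}\ge-o(m)\ \text{ for all }l,\qquad\sum_lQ_{i,l}\ge4\eta m-o(m),\qquad w_lm/2\le N_{i,l}+1\le2m.$$

By (2.1), $\hat\theta_{i,j}\ge a-o(1)$ and $\sum_l(\hat\theta_{i,l}-\lambda_l^*)\ge2\eta-o(1)$. So $\hat\rho_i=y$ for large $m$. Moreover $\|N_i/i-w\|_\infty\le3\varepsilon$, so each required assignment has conditional probability at least $p$.

The three stages together have probability at least $e^{-m\Gamma-o(m)}$. They end at a time $n\sim(1+\varepsilon+\varepsilon')m$ with

$$N_{n,k}\ge(x^*-o(1))\,n,\qquad x^*=\frac{w_k+\varepsilon}{1+\varepsilon+\varepsilon'}>v_k.$$

By (5.1) and (5.2), $\limsup n^{-1}\log\mathbb P_\Theta(N_{n,k}>xn)>-R_k(x)$ for all $x$ in an interval just below $x^*$. That interval contains continuity points of $R_k$. □

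Theorems 4.1 and 5.1 give the characterization.

**Corollary 5.1.** *If $g(w,y)$ is always supported on $\arg\min_jw_j/y_j$, then the design is tail-optimal for every continuous target. Conversely, if the design is tail-optimal for every smooth target, then this support condition holds at every continuity point of $g$.*

**Remark 5.1.** Theorem 5.1 applies to the DBCD with any finite $\gamma$, and to rules (a)–(c) with $\alpha>0$. For $K\ge3$ it also applies to (a)–(c) with $\alpha=0$. Take $w=(0.05,0.4,0.55)$, $y=(0.1,0.5,0.4)$, $j=1$ and $k=2$, splitting the last coordinate equally if $K>3$. In particular, D-Tracking and the limiting DBCD, which Remark 5.5 of Yagouti (2025) identifies, are different rules when $K\ge3$.

### 5.2 Example: D-Tracking Can Starve a Treatment

Take $K=3$ and binary responses. Fix $\sigma\in(0,1/2]$, and choose $\eta\in(0,1/2)$ with $(1+2\eta)/(1-2\eta)<(7/3)^\sigma$. Let $\phi:(0,1)\to[0.1,0.8]$ be smooth, equal to $0.8$ below $1/2-\eta$ and to $0.1$ above $1/2+\eta$. Consider

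$$\rho(\lambda)=\big(\phi(\lambda_3),\ 0.9-\phi(\lambda_3),\ 0.1\big).$$

For the ratio rule, (4.1) and (4.4) give $N_{n,3}\ge(n-2m_0)/17$ on every path.

**Theorem 5.2.** *For this target and every $\Theta$, there is a constant $C$ such that D-Tracking satisfies*

$$\mathbb P_\Theta(N_{n,3}\le Cn^\sigma)\ge e^{-Cn^\sigma}\qquad\text{for all }n\ge1.$$

*For $\sigma=1/2$, this remains true with the usual forced exploration of treatments having $N_{m,k}<\sqrt m-K/2$.*

*Proof.* Prescribe the responses of treatment 3 as follows: successes until $\hat\theta_3(s)\ge1/2+\eta$, then failures until $\hat\theta_3(s)\le1/2-\eta$, and so on. Let $s_1<s_2<\cdots$ be the turning points.

The quantity $(s+1)(1-\hat\theta_3(s))$ is constant along successes, and $(s+1)\hat\theta_3(s)$ is constant along failures. The overshoots are $O(1/s)$, so $s_{i+1}/s_i\to(1+2\eta)/(1-2\eta)$. After discarding finitely many turning points, $s_1\ge m_0$ and $s_{i+1}\le(7/3)^\sigma s_i$ for all $i$.

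Let $T_i\le\infty$ be the time $m$ at which $N_{m,3}=s_i$ and patient $m+1$ receives treatment 3. If this assignment is not forced, every deficit $m\hat\rho_{m,k}-N_{m,k}$ is at most that of treatment 3, hence at most $0.1m$. So the treatment with estimated target $0.8$ has at least $0.7T_i$ patients.

This favored treatment alternates between 1 and 2. Two consecutive unforced assignments therefore give $0.7T_i+0.7T_{i+1}\le T_{i+1}$, that is,

$$T_{i+1}\ge\tfrac73T_i\ge(s_{i+1}/s_i)^{1/\sigma}\,T_i.$$

If $\sigma=1/2$ and either assignment is forced, then $T_{i+1}\ge s_i^2\ge\frac37s_{i+1}^2$. By induction, $T_i\ge c\,s_i^{1/\sigma}$ with $c=\min(3/7,s_1^{-1/\sigma})$.

Take the first $i$ with $c\,s_i^{1/\sigma}\ge n$, so that $s_i=O(n^\sigma)$. If the first $s_i$ responses of treatment 3 follow the prescription, then $N_{n,3}\le s_i$. This happens with probability at least $\min(\theta_3,1-\theta_3)^{s_i}$. □

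**Remark 5.2.** Suppose that $\theta_3<1/2-\eta$, so $v_2=0.1$. D-Tracking always has $N_{n,1}\le0.8n+O(1)$, so on the event above $N_{n,2}\ge0.2n-o(n)$. Its exponent for treatment 2 is thus zero for every $x\in(0.1,0.2)$, whereas $R_2(x)\ge x\,d(1/2-\eta,\theta_3)/8>0$. Minimal variance alone does not give exponential tails, even arbitrarily close to the target.

## 6 Generalized ERADE

### 6.1 Exact Optimality Near the Target

We add a regularity condition and a condition that excludes starvation.

**Condition C.** The target is continuously differentiable, and $\rho_j\ge\delta$ for all $j$ and some $\delta>0$.

**Condition D.** There is $\beta\in(0,1/K)$ such that, for $m\ge Km_0$, $N_{m,j}\le\beta m$ implies $p_{m+1,j}\ge\beta$.

Under Condition C, rules (a) and (b) satisfy Condition D with $\beta=\delta/2$. Rule (c) satisfies it with $\beta=\alpha\delta/2$ when $\alpha>0$. For the ratio rule it holds vacuously with $\beta$ small, by (4.5).

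The next proof adapts the last-crossing argument of Hu et al. (2009) and Yagouti (2025) to the exponential scale.

**Lemma 6.1.** *Consider a generalized ERADE under Conditions C and D, and a compact box $\mathcal K\subset\mathbb H^K$. There is $c>0$ such that, for each $\lambda\in\mathcal K$ and $u\ge0$,*

$$\mathbb P_\lambda\big(\min_jN_{n,j}<\beta n/2\big)\le e^{-cn+o(n)},\qquad\mathbb P_\lambda\big(\|N_n/n-\hat\rho_n\|_1\ge u\big)\le e^{-cun+o(n)}.$$

*In particular, the design is consistent.*

*Proof.* Write $Q=Q^\lambda$ and $M_{m,j}=N_{m,j}-\sum_{i\le m}p_{i,j}$. Fix a small $\eta>0$, and let $r\le n$ be an integer that is large in terms of $\eta$. Let $E$ be the event that, for all $j$ and $0\le s<s'\le n$,

$$|Q_{s',j}-Q_{s,j}|\vee|M_{s',j}-M_{s,j}|\le\eta(s'-s+r).$$

Both processes are martingales. The conditional log-moment generating functions of their increments at $\pm z$ are $O(z^2)$, uniformly on $\mathcal K$. They are therefore at most $z\eta$ for some $z=z(\eta)>0$. Chernoff's bound and a union bound give

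$$\mathbb P_\lambda(E^c)\le4Kn^2e^{-z\eta r}.$$

We now work on $E$.

**Step 1: counts.** For $r\le m\le n$, let $s$ be the last time in $[Km_0,m]$ with $N_{s,j}>\beta s$. It exists because $\beta<1/K$. For $\eta\le\beta/8$, Condition D gives

$$N_{m,j}\ge\beta s+\beta(m-s-1)-\eta(m+r)\ge\beta m/2.$$

**Step 2: estimates.** By (2.1), $|\hat\theta_{m,j}-\lambda_j|\le6\eta/\beta$ for $r\le m\le n$. Also

$$(N_{n,j}+1)(\hat\theta_{n,j}-\hat\theta_{m,j})=Q_{n,j}-Q_{m,j}-(N_{n,j}-N_{m,j})(\hat\theta_{m,j}-\lambda_j).$$

The target is Lipschitz on a fixed neighborhood of $\mathcal K$. So there is a constant $C$, independent of small $\eta$, such that for $r\le m\le n$,

$$|\hat\rho_{m,k}-\rho_k(\lambda)|\le C\eta,\qquad n\,|\hat\rho_{n,k}-\hat\rho_{m,k}|\le C\eta(n-m+r).$$

**Step 3: tracking.** Let $\ell$ be the last $m\in[r,n]$ with $N_{m,k}\le m\hat\rho_{m,k}$, or $\ell=r$ if there is none. Then $N_{\ell,k}\le\ell\hat\rho_{\ell,k}+r$. By (2.3) and Step 2,

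$$\begin{aligned}N_{n,k}-n\hat\rho_{n,k}&\le r+1+\ell(\hat\rho_{\ell,k}-\hat\rho_{n,k})+\eta(n-\ell+r)+\sum_{m=\ell}^{n-1}(\alpha\hat\rho_{m,k}-\hat\rho_{n,k})\\&\le r+1+(C+1)\eta r+(n-\ell)\big[(3C+1)\eta-(1-\alpha)\delta\big].\end{aligned}$$

Choose $\eta$ so that the bracket is negative. The right side is then at most $3r$ for every $k$. The left sides sum to zero, so $\|N_n-n\hat\rho_n\|_1\le6Kr$.

Take $c=z\eta/(6K)$. The first claim follows with $r=n$. The second follows with $r=\lceil un/(6K)\rceil-1$ when $0<u\le2$, and is trivial otherwise. □

**Theorem 6.1.** *Consider a generalized ERADE, with any $\alpha\in[0,1)$, under Conditions C and D. If $\nabla\rho_S(\Theta)\ne0$, there is $\varepsilon>0$ such that for all $x\in(v_S,v_S+\varepsilon)$,*

$$\lim_{n\to\infty}\frac1n\log\mathbb P_\Theta(N_{n,S}>xn)=-R_S(x)=-B_S(x).$$

The reason is that the cost of a tracking error is linear in its size, while the cost of an estimation error is quadratic. Near the target, the cheapest deviation uses no tracking error at all.

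*Proof.* Apply Lemma 6.1 to a box $\mathcal K$ with $\Theta$ in its interior, and let $c$ be the resulting constant.

**Step 1: a deterministic inequality.** We have $\nabla D(\Theta)=0$. So there are a unit vector $e$ and constants $\mu,h>0$ such that the ball of radius $2h$ around $\Theta$ lies in $\mathcal K$, and on this ball

$$\partial_e\rho_S\ge\mu,\qquad\partial_eD\le c\mu/2,\qquad\max_jd(\lambda_j,\theta_j)\le c/2.$$

Let $U$ be a closed ball around $\Theta$, of radius at most $h$, on which $\rho_S\ge v_S-\mu h/2$. Take $\varepsilon\le\mu h/2$ and $x\in(v_S,v_S+\varepsilon)$.

For $\lambda\in U$, put $s_0=(x-\rho_S(\lambda))^+/\mu<h$. Then $\rho_S(\lambda+se)>x$ for $s\in(s_0,h)$. Letting $s\downarrow s_0$ gives

$$B_S(x)\le D(\lambda)+\tfrac c2\,(x-\rho_S(\lambda))^+.$$

In particular $B_S(x)\le c\varepsilon/2$. If $w\in\Delta_K$ and $w_S\ge x$, then $(x-\rho_S(\lambda))^+\le\|w-\rho(\lambda)\|_1$. Replacing $\rho(\lambda)$ by $w$ in (3.1) changes its value by at most $\frac c2\|w-\rho(\lambda)\|_1$. Hence

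$$B_S(x)\le\sum_jw_j\,d(\lambda_j,\theta_j)+c\,\|w-\rho(\lambda)\|_1.\tag{6.1}$$

**Step 2: estimates in $U$.** Fix $\zeta>0$ and a pair $(w,\lambda)$ as in (6.1). By (2.1) and (2.2), this pair has a neighborhood $O$ such that, for large $n$, the event $\{(N_n/n,\hat\Theta_n)\in O\}$ implies

$$\frac{L_n}n\ge\sum_jw_j\,d(\lambda_j,\theta_j)-\zeta,\qquad\Big\|\frac{N_n}n-\hat\rho_n\Big\|_1\ge\|w-\rho(\lambda)\|_1-\frac\zeta c.$$

Change measure to $\mathbb P_\lambda$, and apply Lemma 6.1 and (6.1). The event has $\mathbb P_\Theta$-probability at most $e^{-n(B_S(x)-2\zeta)+o(n)}$. Finitely many such neighborhoods cover the compact set $\{w\in\Delta_K:w_S\ge x\}\times U$.

**Step 3: estimates outside $U$.** Outside $U$ we have $\sum_jd(\lambda_j,\theta_j)\ge d_0$ for some $d_0>0$. So $\hat\Theta_n\notin U$ implies that $\min_jN_{n,j}<\beta n/2$ or $Z_n\ge\beta d_0n/2$. This has probability at most $e^{-c'n+o(n)}$, where $c'=\min(c,\beta d_0/2)$ does not depend on $x$. Decrease $\varepsilon$ so that $c\varepsilon/2\le c'$.

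Letting $\zeta\to0$, the upper limit is at most $-B_S(x)\le-R_S(x)$. Theorem 3.1 completes the proof. □

### 6.2 Example: A Sharp Threshold for the Original ERADE

Far from the target, $\alpha$ matters even for a standard target.

**Theorem 6.2.** *Consider two-treatment ERADE with binary responses and the urn target.*

*(i) If $\alpha>\theta_1$, it is not tail-optimal for treatment 1 at $\Theta$.*

*(ii) If $\theta_1+\theta_2\le1$ and $\alpha\le\theta_1$, it is tail-optimal for treatment 1 at $\Theta$.*

*Proof.* Write $R=R_1$ and $\hat q_{m,j}=1-\hat\theta_{m,j}$.

(i) The inequality $\rho_1(\lambda)>x$ forces $\lambda_1>2-1/x$. By (3.3),

$$\liminf_{x\uparrow1}R(x)\ge\log(1/\theta_1).\tag{6.2}$$

Let $m_1=\max(m_0,2)$. With positive probability, the first $2m_1$ patients yield $m_1$ successes on treatment 1 and $m_1$ failures on treatment 2. While treatment 2 is not used again,

$$\hat q_{m,2}\ge\tfrac23,\qquad N_{m,2}\,\hat q_{m,2}>1,\qquad\hat\rho_{m,1}\ge\big(1+\tfrac32\hat q_{m,1}\big)^{-1}.$$

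Choose $\varepsilon\in(0,1/2)$ with $\alpha/(1+3\varepsilon)>\theta_1$. Require that all further patients up to time $\lfloor(1-\varepsilon)n\rfloor$ receive treatment 1 and succeed. Along this path $N_{m,1}\hat q_{m,1}<1<N_{m,2}\hat q_{m,2}$, so treatment 1 is under-represented. Thus $p_{m+1,1}\ge\hat\rho_{m,1}=1-O(1/m)$, and the path has probability at least $\theta_1^{(1-\varepsilon)n}n^{-O(1)}$.

Then require that the remaining patients receive treatment 1, whatever their responses. For large $n$ we have $\hat q_{m,1}\le2\varepsilon$ throughout. So each assignment has probability at least $\alpha\hat\rho_{m,1}\ge\alpha/(1+3\varepsilon)$. The event $\{N_{n,1}=n-m_1\}$ therefore has exponent at most

$$(1-\varepsilon)\log\frac1{\theta_1}+\varepsilon\log\frac{1+3\varepsilon}\alpha<\log\frac1{\theta_1}.$$

By (6.2), the design is suboptimal for all $x$ close to 1.

(ii) Here $\theta_1\le v_1\le q_2$. We claim that $R(u)\le d(u,\theta_1)$ for $u\in[v_1,1)$. By Example 3.2, it suffices to find $\lambda$ with $\rho_1(\lambda)=u$ and $D(\lambda)\le d(u,\theta_1)$.

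- If $u\ge q_2$, take $\lambda=(u,1-u)$. Then $D(\lambda)=u\,d(u,\theta_1)+(1-u)\,d(u,q_2)\le d(u,\theta_1)$.
- If $u\le q_2$, take $\lambda_2=\theta_2$ and $\lambda_1=1-(1-u)q_2/u\in[\theta_1,u]$. Then $D(\lambda)=u\,d(\lambda_1,\theta_1)\le d(u,\theta_1)$.

Since $\alpha\le\theta_1$, Chernoff's bound now gives

$$\mathbb P\big(\mathrm{Bin}(i,\alpha)>ui\big)\le e^{-iR(u)}\qquad\text{for all }u\in\mathbb R,\ i\ge1.\tag{6.3}$$

Let $\ell$ be the last $m\in[2m_0,n]$ with $N_{m,1}\le m\hat\rho_{m,1}$, and let $a=N_{\ell,1}$. We take a union bound over the at most $n^2$ values of $(\ell,a)$.

On the event $\{N_{\ell,1}=a\le\ell\hat\rho_{\ell,1}\}$ we have $\tau_\ell\hat\rho_{\ell,1}=a$. By Lemma 4.1 and (4.3), this event has probability at most $Cn^4e^{-\ell R((a-1)/\ell)}$. Given the first $\ell$ patients, the number of later assignments to treatment 1 made while it is over-represented is stochastically at most $\mathrm{Bin}(n-\ell,\alpha)$. If $N_{n,1}>xn$, that number exceeds $xn-a-1$.

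By (6.3) and the convexity of $R$, a pair with $\ell<n$ contributes at most

$$Cn^4\exp\Big(-\ell R\Big(\frac{a-1}\ell\Big)-(n-\ell)R\Big(\frac{xn-a-1}{n-\ell}\Big)\Big)\le Cn^4e^{-nR(x-2/n)}.$$

The same final bound holds for $\ell=n$, since then $a>xn$. The case where $\ell$ does not exist contributes at most $e^{-nR(x-m_0/n)}$, by (6.3). Continuity of $R$ on $(0,1)$, consistency of ERADE and Theorem 3.1 conclude the proof. □

## 7 Conclusion

Designs with the same minimal variance can carry very different risks of a badly unbalanced trial. The best exponent for that risk is $R_k$. Ratio designs attain it, and the ratio rule is essentially the only allocation function that does so for every target. Non-starving generalized ERADE designs lose nothing near the target, while D-Tracking can lose the whole exponent.

Two questions remain open. We have not determined the exact exponent of ERADE where it is suboptimal. We also do not know how much of the gap between $R_k$ and $B_k$ can be recovered by a design that knows the horizon.

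## A A Concentration Inequality

**Lemma A.1.** *Inequality (4.3) holds for all $n\ge1$ and $u\ge0$.*

*Proof.* Let $\bar\xi_j(s)$ be the mean of the first $s$ responses of treatment $j$, and set

$$Y_j=\max_{s\in[n]}s\,d(\bar\xi_j(s),\theta_j).$$

The $Y_j$ are independent, and Chernoff's bound gives $\mathbb P_\Theta(Y_j\ge a)\le2ne^{-a}$ for $a\ge0$.

The map $(t,z)\mapsto t\,d(z/t,\theta_j)$ is jointly convex. So $s\mapsto(s+1)\,d(\hat\theta_j(s),\theta_j)$ is convex between consecutive integers, and its maximum on $[0,n]$ is attained at an integer. At an integer it is at most $Y_j+d(\theta_{0,j},\theta_j)$, again by convexity. Hence $Z_n\le c_0+\sum_jY_j$.

If $Z_n\ge u$, the integers $a_j=\lfloor\min(Y_j,u)\rfloor$ lie in $[0,u]$ and satisfy $\sum_ja_j\ge u-c_0-K$. There are at most $(1+u)^K$ such vectors. For each of them, the event $\{Y_j\ge a_j\text{ for all }j\}$ has probability at most $(2n)^Ke^{-u+c_0+K}$. A union bound gives (4.3). □
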